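# Double Cones and the Topology of Multidimensional Boundaries

Claude

*Autonomous unpublished manuscript*

We ask whether the topology of the jump surface of a multidimensional regression function can be estimated under a double cone condition. Each boundary point is the tip of two opposite cones of fixed half-angle θ and fixed small height, one on either side, and the axes may vary discontinuously. For connected boundaries which are smooth or have convex corners, in any dimension d ≥ 5, the homotopy type of the enclosed region can be estimated uniformly consistently if and only if θ > 30°. The positive part holds for all d ≥ 2, needs no curvature bound, and is achieved by a maximin estimator. The obstruction at 30° comes from Cartan's isoparametric cubic. For θ > 45° no smoothness is needed: the boundary is automatically a topological manifold, and maximin estimators recover it up to ambient isotopy.

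*AMS subject classifications:* 62G05, 62R40, 57N35.

*Key words and phrases:* boundary estimation, Cartan cubic, double cone condition, homotopy type, isotopy, maximin estimator.

## 1. Introduction

Müller and Song (1994) estimate the surface across which a regression function jumps by maximizing, over a class of candidate surfaces, the smallest estimated jump along the candidate. They show that the estimate eventually lies in a thin neighborhood of the true boundary. A surface in such a neighborhood may still have extra handles, or lack handles of the true one. We ask whether their geometric assumption rules this out.

That assumption requires room for two opposite smoothing windows at each boundary point. As they observe, it is close to the double cone condition of Korostelev and Tsybakov (1993). It imposes no continuity on the direction of the windows, and it does not say that the boundary is a manifold.

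Several related conditions are well understood. Cones with a locally constant axis characterize Lipschitz domains (Chenais, 1975). Opposite balls, or more general tangential "hour-glasses," force differentiability (Walther, 1999; Alvarado et al., 2011). One-sided cones permit estimation in Hausdorff distance (Cholaquidis, Cuevas, and Fraiman, 2014). The standard results on estimating topology assume a lower bound on the reach (Niyogi, Smale, and Weinberger, 2008), or on the μ-reach or weak feature size (Chazal, Cohen-Steiner, and Lieutier, 2009). The closest statistical result is that of Henneuse (2024), who estimates the homology of a jump set under a μ-reach bound. Double cones provide neither Lipschitz charts nor bounds of this kind, as Examples 2.1 and 2.2 show.

We find that the answer depends on the half-angle θ of the cones. For boundaries which are smooth or have convex corners, the homotopy type can be recovered uniformly whenever θ > π/6. If d ≥ 5, this fails at θ = π/6, even without noise. The critical angle is thus the same in all dimensions from five on. The counterexample is built from the level sets of the middle eigenvalue of a traceless symmetric 3 × 3 matrix. For θ > π/4, which is the range corresponding to the windows of Müller and Song, we treat boundaries with no smoothness at all and recover the ambient isotopy class.

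Some questions remain open. We do not determine the critical angle for d = 3, 4. For π/6 < θ ≤ π/4 we obtain only homotopy equivalence, and only under the assumption on corners.

Section 2 gives the model and the boundary classes, and Section 3 the estimators. The main results are stated in Section 4. The positive results are proved in Section 5, and the critical example is constructed in Section 6.

## 2. Boundaries with Double Cones

Fix d ≥ 2 and 0 < ξ < 1/2. We write $B(x,t)$ for a closed ball, $U_t(A)$ for the closed $t$-neighborhood of $A$, and $d_H$ for Hausdorff distance. For $0<\theta<\pi/2$, $r>0$, and a unit vector $u$, let
$$K_\theta(u)=\{z:\ |z|<r,\ \langle z,u\rangle>|z|\cos\theta\}.$$
The class $\mathcal G(\theta,r)$ consists of the boundaries satisfying the following two conditions.

**(B1)** $\Gamma\subset[\xi,1-\xi]^d$ is nonempty, compact, and connected. Its complement in $\mathbb R^d$ is the disjoint union of two open cells $C_1,C_2$, with $C_2$ bounded.

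**(B2)** For each $y\in\Gamma$ there is a unit vector $u$ such that $y+K_\theta(u)\subset C_1$ and $y-K_\theta(u)\subset C_2$.

We call $u$ an *axis*, or θ-axis, at $y$. Writing $\rho(x)=\operatorname{dist}(x,\Gamma)$, we have
$$y+tu\in C_1,\qquad y-tu\in C_2,\qquad \rho(y\pm tu)\ge t\sin\theta\qquad(0<t\le r/2).\tag{2.1}$$
The subclass $\mathcal G_c(\theta,r)$ of boundaries with *convex corners* is defined by one further condition.

**(B3)** Each $y\in\Gamma$ has an open neighborhood $O$ with a $C^1$ diffeomorphism $\Phi$ onto an open set, such that $\Phi(O\cap C_j)=\Phi(O)\cap Q$ for some open convex $Q$ and some $j\in\{1,2\}$.

This covers all $C^1$ hypersurfaces, convex polytopes, and transversal intersections of smooth regions. The index $j$ may depend on $y$, and no uniformity is required of $O$ or $\Phi$.

Condition (A4) of Müller and Song (1994) places rotated copies of the cubes
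$$\pm\alpha\big([\delta,2+\delta]\times[-1,1]^{d-1}\big),\qquad 0<\delta<1,$$
on the two sides of each boundary point, for all small α. We take the rotation to depend on the point and not on α, as in their (3.3). These cubes then sweep out a set containing a double cone with $\tan\theta=1/\delta$. Thus their condition implies (B2) with θ > π/4.

The data are as follows.

**(M)** We observe $Y_i=g(x_i)+\varepsilon_i$ at the cell midpoints of a regular $n_1\times\dots\times n_d$ grid in $[0,1]^d$, where $n=\prod n_l$ and $\min n_l\ge c_0n^{1/d}$. The errors are i.i.d. with mean zero and finite variance. Moreover $g=h+\Delta f1_{C_2}$, where $C_2$ is the bounded cell of the true boundary $\Gamma_0$, the functions $h,f$ are $H$-Lipschitz, and $|f|\ge1$ on $\Gamma_0$. The constants $\Delta>0$ and $H$ are fixed.

The next two examples are not used in the proofs. They show why the results cited in the Introduction do not apply.

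**Example 2.1.** Consider the boundary of $\{x_d>0\}\cup\{|x|<\varepsilon\}$. At a boundary point $y$, let $u$ bisect $\nu=-y/|y|$ and the last coordinate vector $e_d$. A unit vector $z$ at angle less than π/4 from $u$ satisfies
$$\langle z,\nu\rangle>0,\qquad\langle z,e_d\rangle>0,\qquad 2\langle z,\nu\rangle\langle z,e_d\rangle>\langle\nu,e_d\rangle.$$
For $y$ on the lower hemisphere, the last inequality says that the ray in direction $z$ leaves the ball through the upper hemisphere. Hence $u$ is a π/4-axis. The origin lies in the convex hull of its nearest boundary points, so the weak feature size and every μ-reach are at most ε. Placing this dent in a flat part of a fixed smooth closed surface shows that neither quantity is bounded below on $\mathcal G_c(\pi/4,r)$ for small $r$.

**Example 2.2.** Even for θ > π/4, a boundary need not be locally a graph. For small ε, start from the conical surface
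$$x_3=-\varepsilon\operatorname{Re}(w^3)/|w|^2,\qquad w=x_1+ix_2.$$
It is a 3ε-Lipschitz graph containing the line through $0$ and $y=(1,0,-\varepsilon)$. The wedges $y\pm\{z_3+\varepsilon z_1>3\varepsilon|z_2|\}$ therefore lie on its two sides.

Let $u,\nu$ be the unit vectors $(\cos\beta,0,\sin\beta)$ with $\beta=\pi/4-\varepsilon/3$ and $\beta=-\varepsilon/24$, respectively. The angle from $u$ to the faces of the wedge is $\pi/4+2\varepsilon/3+O(\varepsilon^2)$. So $u$ is a $\theta_0$-axis at $y$ for $\theta_0=\pi/4+\varepsilon/2$, and the vertical is a $\theta_0$-axis everywhere.

Put $\theta=\pi/4+\varepsilon/4$. In some ball $B(y,2s)$ the surface is a smooth graph over $u^\perp$ with slope below $\cot\theta$. Since $\angle(u,\nu)<\pi/2-\theta$, we can alter it inside an arbitrarily small ball $B(y,\eta)$, keeping this slope bound, so that ν occurs as a normal pointing into the upper cell. Repeat the alteration under all rotations by multiples of 2π/3 and all dilations by $2^{-k}$.

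If $\eta\ll s'\ll s$, then $u$ is a θ-axis throughout $B(y,s')$. Up to height $s$ this follows from the slope bound, and beyond it from the spare angle $\theta_0-\theta$. The spare angle also keeps the vertical a θ-axis outside the copies of $B(y,s')$. Close the surface smoothly far away. In every neighborhood of the origin its normals positively span $\mathbb R^3$, so it is not a graph there in any direction.

## 3. The Maximin Method

Given a class Ξ containing $\Gamma_0$ and a local jump statistic $\hat\Delta$, a maximin estimator is
$$\hat\Gamma\in\arg\max_{\Gamma\in\Xi}\ \inf_{y\in\Gamma}\hat\Delta(y).\tag{3.1}$$
Müller and Song use differences of rotated kernel estimators with bandwidth $b_n\to0$. Under their assumptions (A1)–(A6) and (K1)–(K7), their Theorem 4.1 gives
$$P\big(\hat\Gamma\subset U_{6\sqrt d\,b_n}(\Gamma_0)\text{ for all large }n\big)=1.\tag{3.2}$$

For uniform statements and narrower cones we use a local range of block averages, as in Henneuse (2024). Divide the unit cube into blocks of side $b$, where $1/b$ is an integer, and put $a=4\sqrt d/\sin\theta$. Let $\tilde\Delta(x)$ be the range of the averages of the $Y_i$ over the blocks contained in $B(x,ab)$. Let $\tilde\Gamma$ be the estimator (3.1) based on $\tilde\Delta$. The maximum exists because $\tilde\Delta$ takes finitely many values.

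**Lemma 3.1.** *Assume* (M) *and* $\Gamma_0\in\Xi\subset\mathcal G(\theta,r)$. *Fix $b$ with $ab\le\min(r,\xi)$ and $H(1+\Delta)ab\le\Delta/16$. Then, uniformly in $\Gamma_0,h,f$,*
$$P\big(\tilde\Gamma\not\subset U_{ab}(\Gamma_0)\big)\le C/n.$$
*For normal errors the bound can be replaced by $Ce^{-n/C}$.*

*Proof.* For large $n$, each of the $b^{-d}$ blocks contains at least $n(b/2)^d$ design points. By Chebyshev's inequality, or the normal tail bound, all block averages of the errors are at most Δ/8 in absolute value outside an event of the stated probability. Assume that this holds.

If $x\notin U_{ab}(\Gamma_0)$, then $B(x,ab)$ lies in one cell, and $\tilde\Delta(x)\le\Delta/8+\Delta/4$. If $y\in\Gamma_0$, then (2.1) with $t=ab/2$ shows that $B(y,ab)$ contains a block in each cell, so $\tilde\Delta(y)\ge\Delta-\Delta/8-\Delta/4$. Hence $\Gamma_0$ scores higher than every candidate leaving $U_{ab}(\Gamma_0)$. ∎

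## 4. Topological Consistency of Boundary Estimators

Two sets are *ambient isotopic* if a continuous family of homeomorphisms of $\mathbb R^d$, starting at the identity, carries one onto the other. A boundary is *bicollared* if it has an open neighborhood homeomorphic to $\Gamma\times\mathbb R$, with Γ corresponding to $\Gamma\times\{0\}$.

**Theorem 4.1.** *Let $d\ge2$, and suppose that either*

(a) $\Xi=\mathcal G_c(\theta,r)$ *with* $\theta>\pi/6$, *or*

(b) $\Xi=\mathcal G(\theta,r)$ *with* $\theta>\pi/4$.

*There are $\varepsilon_0>0$ and $A<\infty$, depending only on the class, such that the following holds whenever $\Gamma,\Gamma'\in\Xi$ and $\Gamma'\subset U_\varepsilon(\Gamma)$ with $0<\varepsilon\le\varepsilon_0$.*

(i) $d_H(\Gamma,\Gamma')\le A\varepsilon$.

(ii) *The sets $\Gamma,\bar C_1,\bar C_2$ are homotopy equivalent to $\Gamma',\bar C_1',\bar C_2'$, respectively.*

(iii) *In case* (b), *Γ and Γ′ are ambient isotopic. Every member of this class is a bicollared topological manifold of dimension $d-1$.*

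**Theorem 4.2.** *Let $d\ge5$. There are $r_*>0$ and boundaries $\Gamma^\tau\in\mathcal G(\pi/6,r_*)$, $|\tau|\le1/10$, contained in a compact subset of $(\xi,1-\xi)^d$, with the following properties.*

(i) *For $\tau\neq0$, $\Gamma^\tau$ has convex corners, and the closed bounded cells of $\Gamma^\tau$ and $\Gamma^{-\tau}$ are not homotopy equivalent.*

(ii) *$\Gamma^0$ is a Lebesgue null set, and each point outside it belongs to the same cell for all τ near zero.*

(iii) *$\Gamma^0$ is not a manifold.*

The proofs are in Sections 5 and 6. To state the statistical consequences, let
$$R_n(\Xi)=\inf_{\hat C}\ \sup_{\Gamma_0\in\Xi,\,h,\,f}P(\hat C\text{ is not homotopy equivalent to }\bar C_2),$$
where the infimum is over all set estimators in model (M).

**Corollary 4.1.** *If $d\ge2$ and $\theta>\pi/6$, then $R_n(\mathcal G_c(\theta,r))=O(1/n)$, and the risk is exponentially small for normal errors. If $d\ge5$, $\theta\le\pi/6$, and $r\le r_*$, then*
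$$R_n(\mathcal G_c(\theta,r))\ge1/2\quad\text{for every }n,$$
*even without noise.*

*Proof.* For the upper bound, take the closed bounded cell of $\tilde\Gamma$ with $ab\le\varepsilon_0$, and apply Lemma 3.1 and Theorem 4.1.

For the lower bound, translate the family of Theorem 4.2 slightly so that $\Gamma^0$ contains no design point. Take $h=0$ and $f=1$. For small τ > 0, the boundaries $\Gamma^{\tau}$ and $\Gamma^{-\tau}$ produce the same distribution of the data, and no answer is correct for both. ∎

In case (b), the same upper bounds hold for the probability that $\tilde\Gamma$ is not ambient isotopic to $\Gamma_0$. For the original kernel estimator, (3.2) and Theorem 4.1 give the following.

**Corollary 4.2.** *Under the assumptions of* (3.2), *suppose that $\Gamma_0\in\Xi\subset\mathcal G(\theta,r)$ with $\theta>\pi/4$. Then, almost surely, $d_H(\hat\Gamma,\Gamma_0)=O(b_n)$ and $\hat\Gamma$ is ambient isotopic to $\Gamma_0$ for all large $n$.*

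## 5. Flows Across the Boundary

The use of vector fields to control nonsmooth sets is in the spirit of Grove and Shiohama (1977). Their monotone quantity is a distance function, which here may have critical points arbitrarily close to Γ. We use instead the angle between $x-y$ and an axis at a fixed boundary point $y$.

Let $P_z$ denote orthogonal projection onto $z^\perp$. Although the axes need not be continuous, they constrain one another.

**Lemma 5.1.** *Let $u,u'$ be θ-axes at $y,y'$, and suppose that $\sigma=\sin\theta-2|y-y'|/r>0$. There is a unit vector $w\perp y-y'$ with $\langle w,u\rangle\ge\sigma$ and $\langle w,u'\rangle\ge\sigma$. Consequently*
$$\langle u,u'\rangle\ge2\sigma^2-1,\qquad \langle u',P_{y'-y}u\rangle\ge2\sigma^2-1\quad(y\ne y').\tag{5.1}$$

*Proof.* The convex sets $y+K_\theta(u)$ and $y'-K_\theta(u')$ are disjoint. So there is a unit vector $w_1$ with $\langle w_1,y-y'+z+z'\rangle\ge0$ for all $z,z'$ in the closures of $K_\theta(u),K_\theta(u')$. Taking $z=z'=0$ gives $\langle w_1,y-y'\rangle\ge0$. Taking $z=(r/2)(u-w_1\sin\theta)$ and $z'=0$ gives $\langle w_1,u\rangle\ge\sigma$. Likewise $\langle w_1,u'\rangle\ge\sigma$.

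Exchanging the two points gives $w_2$ with the same two lower bounds and $\langle w_2,y-y'\rangle\le0$. Some convex combination of $w_1,w_2$ is orthogonal to $y-y'$, and normalizing it gives $w$. It follows that $u+u'$ and $P_{y'-y}(u+u')$ have length at least 2σ, which implies (5.1). ∎

An integral curve of a field $V$ is a Lipschitz curve with $\dot x=V(x)$ almost everywhere. A field on an open set, with $|V|\le1$, is a *crossing field* for Γ if it has three local properties.

**(C1)** Each point lies on an integral curve, locally unique both forward and backward.

**(C2)** Uniform limits of integral curves within the domain are integral curves.

**(C3)** An integral curve which meets Γ lies in $C_2$ just before, and in $C_1$ just after.

By (C1), (C2), and the Arzelà–Ascoli theorem, the flow $\varphi_s(x)$ is continuous. By (C3), each curve meets Γ at most once. The points whose curves do meet Γ form an open set, on which the crossing time is continuous.

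For $0<c\le1$, we say that $V$ is *steered by* $(y,e)$ on a set if, on that set,
$$\langle V(x),e\rangle\ge c,\qquad \langle V(x),P_{x-y}e\rangle\ge c\,|P_{x-y}e|^2\quad(x\ne y).\tag{5.2}$$
These conditions are convex in $V(x)$, and the constant field $e$ satisfies them. Along an integral curve, the cosine $\gamma=\langle x-y,e\rangle/|x-y|$ then obeys
$$\dot\gamma=\frac{\langle\dot x,P_{x-y}e\rangle}{|x-y|}\ge\frac{c(1-\gamma^2)}{|x-y|}.\tag{5.3}$$

**Lemma 5.2.** *In case* (a) *there are $c>0$ and $0<r_0\le r$, depending only on θ and $r$, with the following property. For each $y\in\Gamma$ with axis $e$, the open ball of radius $r_0/2$ about $y$ carries a crossing field steered by $(y,e)$.*

*Proof.* Call $v$ *transversal* at $x\in\Gamma$ if $x'+tv'\in C_1$ and $x'-tv'\in C_2$ for all $(x',v',t)$ near $(x,v,0)$ with $x'\in\Gamma$ and $t>0$. This is an open condition in $(x,v)$.

We claim that the transversal vectors at $x$ form a convex cone, which contains all vectors at angle less than θ from an axis at $x$. Take a chart as in (B3), say with $j=1$, and consider the open convex cone
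$$T=\{v:\ \Phi(x)+sD\Phi(x)v\in Q\text{ for some }s>0\}.$$
The open cone from a point of $\partial Q$ over a ball in $Q$ lies in $Q$, and the opposite cone misses $\bar Q$. Since Φ is $C^1$, every $v\in T$ is therefore transversal. Conversely, suppose that $x+tv'\in C_1$ for all $v'$ near $v$ and all small $t>0$. Then $v$ is interior to $\bar T$, so $v\in T$. This proves the claim. The case $j=2$ follows by changing signs.

Choose $\pi/6<\theta_1<\min(\theta,\pi/4)$, and $r_0$ such that $\sin\theta-2r_0/r\ge\sin\theta_1$. Define $c>0$ by $3c=\cos(\pi-3\theta_1)$. Let $x\in\Gamma\setminus\{y\}$ lie in the ball and have axis $u$. Lemma 5.1 gives a unit vector $w\perp x-y$ within angle $\pi/2-\theta_1$ of each of $u$, $e$, and $P_{x-y}e$. It also gives $|P_{x-y}e|\ge\sin\theta_1>1/2$.

On the arc from $u$ to $w$, choose a unit vector $v$ with
$$\angle(v,u)\le\theta_1,\qquad\angle(v,w)\le\pi/2-2\theta_1.$$
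Then $v$ is transversal at $x$, and its angles with $e$ and $P_{x-y}e$ are at most $\pi-3\theta_1<\pi/2$. This is where θ > π/6 is used. We obtain
$$\langle v,e\rangle\ge3c,\qquad\langle v,P_{x-y}e\rangle>3c/2.$$
Thus, on a neighborhood of $x$, the constant field $v$ satisfies (5.2) and is transversal at all points of Γ.

Near $y$, and near points off Γ, the constant field $e$ has the same properties. A partition of unity combines these fields into a smooth field which satisfies (5.2) and is transversal along Γ. Such a field satisfies (C1)–(C3). ∎

In case (b) there may be no transversal vector, as at the origin in Example 2.2. We shall use a field which is discontinuous on Γ, and obtain uniqueness of its integral curves by giving the axes an order of priority.

Fix $\pi/4<\theta_1<\theta$ and put $c=(2\sin^2\theta_1-1)/3$. Choose $r_0\le r$ so that, for $\theta_1$-axes at points at most $r_0$ apart, both inner products in (5.1) are at least $2c$. If $|x-y'|\le c|x-y|$, the angle between $x-y$ and $y'-y$ has sine at most $c$, so $\|P_{x-y}-P_{y'-y}\|\le c$. Hence $\theta_1$-axes $u,u'$ at $y,y'$ satisfy
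$$\langle u',u\rangle\ge c,\quad\langle u',P_{x-y}u\rangle\ge c\qquad\text{if }0<|x-y|\le r_0/2\text{ and }|x-y'|\le c|x-y|.\tag{5.4}$$

**Lemma 5.3.** *In case* (b), *Γ is a bicollared topological $(d-1)$-manifold, and the conclusion of Lemma 5.2 holds.*

*Proof.* Let $u_1,\dots,u_m$ be a $(\theta-\theta_1)$-net of the unit sphere, and let $E_j$ be the set of points of Γ at which $u_j$ is a $\theta_1$-axis. These sets cover Γ, and they are closed because the cones are open. Put $\rho_j=\operatorname{dist}(\cdot,E_j)$, with $\rho_j=\infty$ if $E_j$ is empty, and let $\lambda=2/c$. Call $j$ *active* at $x\notin\Gamma$ if
$$\lambda^j\rho_j(x)<2\min_i\lambda^i\rho_i(x).$$
The sets on which the various indices are active form an open cover of $\mathbb R^d\setminus\Gamma$. Take a subordinate smooth partition of unity $(\chi_j)$, and set $V=\sum\chi_ju_j$ off Γ. For $y\in\Gamma$ set $V(y)=u_i$, where $i$ is the least index with $y\in E_i$. With $\Lambda=2\lambda^m$ we have
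$$V(x)\in\operatorname{conv}\{u_j:\ \rho_j(x)\le\Lambda\rho(x)\}.\tag{5.5}$$

Fix $y\in\Gamma$, with least index $i$. Near $y$, no index $j<i$ contributes to $V$, because $\rho_j(y)>0=\rho_i(y)$. If an index $j>i$ contributes at $x$, then $\rho_j(x)\le c|x-y|$. By (5.4), $V$ is therefore steered by $(y,u_i)$ near $y$. Moreover, for small $s\ne0$, (2.1) gives $\rho(y+su_i)>c|s|$, so only $i$ is active at $y+su_i$. Thus $s\mapsto y+su_i$ is an integral curve for small $|s|$, and it crosses from $C_2$ to $C_1$.

Now let $x(s)$ be any curve of speed at most one with $x(0)=y$, whose velocity satisfies (5.2) almost everywhere with $e=u_i$. For small $s>0$ we have $\gamma>0$ and $0<|x-y|\le s$, and γ is nondecreasing. If $\gamma(s_1)<1$, then (5.3) gives
$$\gamma(s_1)-\gamma(s)\ge c\,\big(1-\gamma(s_1)^2\big)\log(s_1/s),\qquad0<s<s_1,$$
which is impossible as $s\downarrow0$. So the curve runs along the axis. The same holds backward in time. Since $V$ is smooth off Γ, this proves (C1) and (C3).

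For (C2), a uniform limit of integral curves solves the equation wherever it is off Γ. Near a time at which it passes through $y\in\Gamma$, its velocity satisfies (5.2), because these inequalities are linear in the velocity and pass to weak limits. It therefore runs along the axis. Apart from that one time it is off Γ, so its velocity is $u_i$. Thus $V$ is a crossing field on $\mathbb R^d$.

It follows that $(y,s)\mapsto\varphi_s(y)$ is a homeomorphism of $\Gamma\times\mathbb R$ onto an open set. Near $y$, the height $\langle x-y,u_i\rangle$ increases along the flow at rate at least $c$. Flowing to the hyperplane of height zero and flowing to Γ are therefore mutually inverse continuous maps near $y$. So Γ is a manifold.

Finally, given $y$ with axis $e$, put the set $\{y\}$ and the vector $e$ at the head of the list $(E_j,u_j)$. The construction is unchanged. There are now no earlier indices to exclude, so the field is steered by $(y,e)$ on all of $B(y,r_0/2)$. ∎

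The passage from local to global retractions, and from these to homotopy equivalences, follows a classical pattern; compare Petersen (1990).

**Lemma 5.4.** *In either case there are $\varepsilon_1>0$ and $M\ge1$, depending only on $d,\theta,r$, and a retraction $R:U_{\varepsilon_1}(\Gamma)\to\Gamma$ such that $|R(x)-x|\le M\rho(x)$.*

*Proof.* Take a crossing field steered by $(y,e)$, and an integral curve starting in $B(y,t)$. For $s\ge s_0=2t/c$, as long as the curve is defined, $\gamma(s)>0$ and $|x(s)-y|\le2s$. By (5.3),
$$\operatorname{artanh}\gamma(s)\ge(c/2)\log(s/s_0).$$
So there is $L=L(c,\theta)$ such that, if $(L+1)t<r_0/2$, the curve lies in $y+K_\theta(e)$ at time $Lt$. Similarly it lies in $y-K_\theta(e)$ at time $-Lt$. Flowing to the crossing point gives a continuous map
$$\pi:B(y,t)\to\Gamma\cap B(y,(L+1)t)\tag{5.6}$$
which fixes the points of Γ.

Triangulate $\mathbb R^d\setminus\Gamma$ locally finitely, so that each simplex $S$ has diameter at most $\rho_S=\operatorname{dist}(S,\Gamma)$. Keep the simplices meeting $U_{\varepsilon_1}(\Gamma)$, together with their faces. Map each vertex to a nearest point of Γ, and put $M_0=1$.

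Suppose that $|R(x)-x|\le M_j\rho(x)$ on the $j$-skeleton. Let $S$ be a $(j+1)$-simplex, and let $y\in\Gamma$ be nearest to $S$. Then $R(\partial S)\subset B(y,t)$ with $t=2(M_j+1)\rho_S$. Extend $R|_{\partial S}$ to a map of $S$ into this ball, and compose with (5.6). The required bound holds on $S$ with $M_{j+1}=2(L+1)(M_j+1)+2$.

All the radii $t$ are admissible if $\varepsilon_1$ is small. Put $M=M_d$ and let $R$ be the identity on Γ. The bound gives continuity there. ∎

*Proof of Theorem 4.1.* (i) By (B3) or Lemma 5.3, Γ is a compact connected topological hypersurface. By Alexander duality its complement has two components, which are $C_1$ and $C_2$. Put
$$D_j=\{x\in C_j:\rho(x)>M\varepsilon\}.$$

We use Borsuk's criterion (Hurewicz and Wallman, 1941, Chapter VI): points $p,q$ lie in the same component of the complement of a compact set if and only if the maps $(x-p)/|x-p|$ and $(x-q)/|x-q|$ from that set to the sphere are homotopic. For $p,q\in D_j$ these maps are homotopic on Γ. The segments from $x\in\Gamma'$ to $R(x)$ lie in $U_{M\varepsilon}(\Gamma)$ and so miss $p$ and $q$. The maps are therefore homotopic on Γ′ too. Hence each $D_j$ lies in a single cell of Γ′.

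By (2.1) with $t=2M\varepsilon/\sin\theta$, every point of $U_{M\varepsilon}(\Gamma)$ is within $A\varepsilon$ of both $D_1$ and $D_2$, where $A=M+2M/\sin\theta$. Each cell of Γ′ contains an open ball of radius $(r/2)\sin\theta$, so for small ε each meets $D_1\cup D_2$. As $D_1$ is unbounded, we get $D_j\subset C_j'$ for $j=1,2$.

Every ball $B(y,A\varepsilon)$ with $y\in\Gamma$ thus meets both cells of Γ′, and hence meets Γ′. This proves (i). Also, $\bar C_j$ and $\bar C_j'$ both contain $D_j$ and miss $D_{3-j}$, so $d_H(\bar C_j,\bar C_j')\le A\varepsilon$.

(ii) Let $Z$ be one of $\Gamma,\bar C_1,\bar C_2$, and let $Z'$ be its counterpart. Using the identity on $Z$ and $R$ elsewhere gives a retraction $R_Z:U_{\varepsilon_1}(Z)\to Z$ which moves $x$ by at most $M\operatorname{dist}(x,Z)$. The composition $R_Z\circ R_{Z'}$ moves points of $Z$ by at most $2MA\varepsilon$. If this is at most $\varepsilon_1$, applying $R_Z$ to the straight-line homotopy shows that the composition is homotopic to the identity of $Z$. The same holds with $Z$ and $Z'$ exchanged.

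(iii) The manifold property was proved in Lemma 5.3. Suppose that no $\varepsilon_0$ gives isotopy. By (i), there are then nonisotopic pairs $\Gamma_k,\Gamma_k'$ in Ξ with $d_H(\Gamma_k,\Gamma_k')\to0$.

Along a subsequence, the signed distance functions of the $\Gamma_k$ converge locally uniformly. The zero set Γ of the limit is their Hausdorff limit, so it is compact and connected, and the sign of the limit defines its cells. Limits of axes are axes, for any fixed half-angle, because each point of the limiting open double cone stays a fixed distance from $\Gamma_k$ on the correct side. Hence $\Gamma\in\mathcal G(\theta,r)$. The $\Gamma_k'$ have the same limit. It therefore suffices to show that $\Gamma_k$ is ambient isotopic to Γ for large $k$.

Construct fields $V$ and $V_k$ for Γ and $\Gamma_k$ as in Lemma 5.3, from the same net. Fix $T>0$. By (5.5) and the convergence of axes, for large $k$ both fields satisfy
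$$V(x),\,V_k(x)\in\operatorname{conv}\{u_j:\ \operatorname{dist}(x,E_j)\le2\Lambda T\},\qquad x\in U_T(\Gamma),\tag{5.7}$$
where the $E_j$ belong to Γ.

If $T$ is small, no curve with velocities in the sets (5.7) can stay in $U_T(\Gamma)$ for a time $r_0/4$. Indeed, choose $y\in\Gamma$ within $T$ of its starting point, with axis $e$. By (5.1), $\langle\dot x,e\rangle\ge c$. For $s\ge s_0=3\Lambda T/c^2$ it follows that
$$2\Lambda T/c\le|x(s)-y|\le2s.$$
Then (5.4) and the identity in (5.3) give $\dot\gamma\ge c/(2s)$. Hence $2\ge(c/2)\log\{r_0/(4s_0)\}$, which fails for small $T$. Fix such a $T$.

Let $\Sigma=\{\varphi_s(y):y\in\Gamma,\ |s|\le T\}$, where φ is the flow of $V$. This is a compact neighborhood of Γ inside $U_T(\Gamma)$, with faces $\Sigma_\pm=\varphi_{\pm T}(\Gamma)$. Take a smooth function $0\le\chi\le1$ which equals one near Γ and has compact support in the interior of Σ. For large $k$, it equals one near $\Gamma_k$ as well, and the two faces lie in opposite cells of $\Gamma_k$. Then
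$$W=\chi V_k+(1-\chi)V$$
is a crossing field for $\Gamma_k$ which satisfies (5.7).

Near the faces and outside Σ we have $W=V$. By the bound on the time spent in $U_T(\Gamma)$, every $W$-curve meeting Σ enters through $\Sigma_-$ and leaves through $\Sigma_+$. It never returns, and in between it crosses $\Gamma_k$ exactly once. So in the bicollar $\Gamma_k\times\mathbb R$ given by $W$, the face $\Sigma_+$ is the graph of a function. The graph is compact, so the function is continuous.

Sliding along the flow lines, with compact support, gives an ambient isotopy from $\Gamma_k$ to $\Sigma_+$. The flow of $V$ likewise gives one from Γ to $\Sigma_+$. ∎

## 6. The Critical Boundary

Identify $\mathbb R^5$ with the space of real symmetric 3 × 3 matrices of trace zero, with $\langle X,Z\rangle=\operatorname{tr}XZ$. Let $\lambda_1\ge\lambda_2\ge\lambda_3$ be the eigenvalues, and put
$$F(X)=\sqrt{3/2}\,\lambda_2(X).$$
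The set $\{F=0\}$ is the cone $\{\det X=0\}$ defined by the isoparametric cubic of Cartan (1939). Nadirashvili, Tkachev, and Vlăduţ (2012) used the same cubic to construct singular solutions of elliptic equations. We need the following property.

**Lemma 6.1.** *For every $X$ there is a unit vector $u$ such that $F(X-Z)<F(X)<F(X+Z)$ whenever $\angle(Z,u)<\pi/6$.*

*Proof.* Let $a_1,a_2,a_3$ be orthonormal eigenvectors of $X$. Some unit vector $a$ in the span of $a_1,a_3$ has $a^TXa=\lambda_2$. On the plane Π spanned by $a$ and $a_2$, the quadratic form of $X-\lambda_2I$ vanishes identically. Let $v$ be a unit normal to Π, and put
$$u=(I-3vv^T)/\sqrt6,\qquad \omega_p=\sqrt{3/2}\,(pp^T-I/3)\quad(|p|=1).$$
These are unit vectors, and $\langle u,\omega_p\rangle=1/2$ for all unit $p\in\Pi$. Each such $\omega_p$ is thus at angle π/3 from $u$. If $\angle(Z,u)<\pi/6$, it follows that
$$\sqrt{3/2}\,p^TZp=\langle Z,\omega_p\rangle>0.$$
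So $X+Z-\lambda_2(X)I$ is positive definite on Π, and $X-Z-\lambda_2(X)I$ is negative definite there. The Courant–Fischer formulas give the result. ∎

*Proof of Theorem 4.2.* First let $d=5$. Set
$$G_\tau(X)=\max\{F(X)-\tau,\ |X|-1\},$$
and define $\Gamma^\tau,C_1,C_2$ by $G_\tau=0$, $G_\tau>0$, and $G_\tau<0$.

*Double cones.* At points with $|X|\le1/2$, Lemma 6.1 gives cones of half-angle π/6 and height 1/2.

The eigenvalue $\lambda_2$ is multiple only where $|F|=|X|/2$. Elsewhere $F$ is smooth, with $|\nabla F|=1$ and $\langle\nabla F,X\rangle=F$. So the part of $\Gamma^\tau$ with $|X|\ge1/2$ consists of smooth pieces of $\{F=\tau\}$ and of the unit sphere. Their outward unit normals have inner product τ where the pieces meet.

Take as axis the outward normal, or the bisector of the two normals where the pieces meet. The bisector makes an angle less than π/3 with each normal. Hence every active constraint in $G_\tau$ has positive derivative in all directions of the closed cone of half-angle π/6. Compactness in $(\tau,X)$ gives a common height.

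*Corners.* Let $\tau\ne0$. Condition (B3) is clear at smooth points and where the two pieces meet transversally. At a remaining point $X_0$, the eigenvalue $\lambda_2$ is double. Suppose that τ < 0, so that $\lambda_2=\lambda_3$. In an eigenbasis of $X_0$, write
$$X-\sqrt{2/3}\,\tau I=\begin{pmatrix}S&q\\ q^T&\alpha\end{pmatrix},$$
where $S$ is 2 × 2, and $S=0$, $q=0$, $\alpha>0$ at $X_0$. The map $X\mapsto(S-qq^T/\alpha,\ q)$ is a local diffeomorphism. Near $X_0$, we have $F<\tau$ exactly when $S-qq^T/\alpha$ is negative definite, which is a convex condition. For τ > 0, replace $X$ by $-X$ and exchange the cells.

*Topology.* For τ ≥ 0, the cell $\bar C_2=\{F\le\tau,\ |X|\le1\}$ is star-shaped, hence contractible. For τ < 0, each $X\in\bar C_2$ has a simple top eigenvalue, with unit eigenvector $\pm v$. The segment from $X$ to $(3vv^T-I)/\sqrt6$ stays in $\bar C_2$, because along it the quadratic form on $v^\perp$ remains at most $\sqrt{2/3}\,\tau$. These segments deform $\bar C_2$ onto a copy of the projective plane $\mathbb{RP}^2$.

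The other closed cell is $\{F\ge\tau\}\cup\{|X|\ge1\}$. It is connected: for τ > 0 one moves radially outward, and for τ ≤ 0 the first set is star-shaped and unbounded. Two closed connected sets covering Euclidean space have connected intersection, so $\Gamma^\tau$ is connected.

Near the origin, $\Gamma^0$ is the cone over the set $N$ of matrices with eigenvalues $(1,0,-1)/\sqrt2$. This set is the quotient of $SO(3)$ by its four diagonal matrices, so $\pi_1(N)$ maps onto $\mathbb Z_2\times\mathbb Z_2$. Consequently
$$H_2(\Gamma^0,\Gamma^0\setminus\{0\})\cong H_1(N)\ne0,$$
and $\Gamma^0$ is not a 4-manifold. It is a null set, and the rest of (ii) follows from the continuity of $G_\tau$ in τ.

*Higher dimensions.* For $d\ge6$, write $x=(x',x'')\in\mathbb R^4\times\mathbb R^{d-4}$. Pull back the boundary and its cells by $X(x)=(x',|x''|-3)$. The boundary and the bounded cell become products with the sphere $S^{d-5}$. Connectedness, (B3), and (ii) persist. The first homology group of $\bar C_2$ has 2-torsion exactly when τ < 0. The boundary $\Gamma^0$ has nonzero local homology in degree $d-3$, so it is still not a manifold.

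It remains to check that no angle is lost. At a boundary point $x$, split a displacement with $|z|\le1$ as $z=(Z,\zeta)$, where ζ is tangent to the sphere factor. Since $|x''|\ge2$,
$$X(x+z)=X(x)+Z+\eta,\qquad|\eta|\le|\zeta|^2/2.$$
Put $\kappa=\cos(\pi/6)$, and let $u$ be an axis at $X(x)$. If $\langle Z,u\rangle>\kappa|z|$ and $|z|\le\kappa/2$, then
$$\langle Z+\eta,u\rangle-\kappa|Z+\eta|>\kappa(|z|-|Z|)-2|\eta|\ge|\zeta|^2\Big(\frac{\kappa}{2|z|}-1\Big)\ge0.$$
The same calculation applies to $-z$, and $|Z+\eta|\le2|z|$. So $(u,0)$ is a π/6-axis, with a smaller height independent of τ and $x$. A similarity places the whole family in the required cube. ∎

## References

[1] Alvarado, R., Brigham, D., Maz'ya, V., Mitrea, M., and Ziadé, E. (2011). On the regularity of domains satisfying a uniform hour-glass condition and a sharp version of the Hopf–Oleinik boundary point principle. *J. Math. Sci.* **176** 281–360.

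[2] Cartan, É. (1939). Sur des familles remarquables d'hypersurfaces isoparamétriques dans les espaces sphériques. *Math. Z.* **45** 335–367.

[3] Chazal, F., Cohen-Steiner, D., and Lieutier, A. (2009). A sampling theory for compact sets in Euclidean space. *Discrete Comput. Geom.* **41** 461–479.

[4] Chenais, D. (1975). On the existence of a solution in a domain identification problem. *J. Math. Anal. Appl.* **52** 189–219.

[5] Cholaquidis, A., Cuevas, A., and Fraiman, R. (2014). On Poincaré cone property. *Ann. Statist.* **42** 255–284.

[6] Grove, K., and Shiohama, K. (1977). A generalized sphere theorem. *Ann. of Math.* **106** 201–211.

[7] Henneuse, H. (2024). A geometric approach for multivariate jumps detection. arXiv:2410.03231.

[8] Hurewicz, W., and Wallman, H. (1941). *Dimension Theory.* Princeton Univ. Press, Princeton, NJ.

[9] Korostelev, A. P., and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction.* Lecture Notes in Statistics, Vol. 82. Springer, New York.

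[10] Müller, H.-G., and Song, K.-S. (1994). Maximin estimation of multidimensional boundaries. *J. Multivariate Anal.* **50** 265–281.

[11] Nadirashvili, N., Tkachev, V., and Vlăduţ, S. (2012). A non-classical solution to a Hessian equation from Cartan isoparametric cubic. *Adv. Math.* **231** 1589–1597.

[12] Niyogi, P., Smale, S., and Weinberger, S. (2008). Finding the homology of submanifolds with high confidence from random samples. *Discrete Comput. Geom.* **39** 419–441.

[13] Petersen, P. (1990). A finiteness theorem for metric spaces. *J. Differential Geom.* **31** 387–395.

[14] Walther, G. (1999). On a generalization of Blaschke's rolling theorem and the smoothing of surfaces. *Math. Methods Appl. Sci.* **22** 301–316.
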